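# Solving banded nonlinear equations under the Minty condition, without derivatives, at almost the cost of band elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider \(n\) continuous equations \(F(x)=0\) of half-bandwidth \(b\ge1\) on a bounded box. We assume the Minty condition \(F(x)^T(x-x^*)\ge0\) at one solution \(x^*\), but no monotonicity, Lipschitz continuity or error bound. A deterministic derivative-free method is shown to reach residual \(\varepsilon\) with \(b\,(n\ell)^{1+o(1)}\) evaluations of single components of \(F\) and \(b^2(n\ell)^{1+o(1)}\) operations in exact real arithmetic. Here \(\ell\) is logarithmic in \(n\), in \(1/\varepsilon\), in the sizes of the box and of \(F\), and in the reciprocal of a distance over which \(F\) varies by at most \(\varepsilon/2\). For Hölder continuous mappings, each digit therefore costs almost the same as one banded Gaussian elimination. For every \(b\ge3\), the number of evaluations is optimal among deterministic methods up to the factor \((n\ell)^{o(1)}\). The method extends to tree decompositions, to local convex constraints met within a tolerance, and to nonlinear obstacle problems under the Minty condition.

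## 1. Introduction

This paper concerns the constrained system

\[
F(x)=0,\qquad x\in X, \tag{1}
\]

with a continuous mapping \(F=(F_1,\dots,F_n):\mathbb R^n\to\mathbb R^n\) and a closed convex set \(X\). We write \(\|\cdot\|\) for the Euclidean norm and the induced matrix norm, and \(\|\cdot\|_\infty\) for the maximum norm.

Newton-type methods for (1) are fast near a regular solution and profit from sparsity. If \(F_i\) depends only on the \(x_j\) with \(|i-j|\le b\), a finite-difference Newton step takes \(O(nb)\) component evaluations and \(O(nb^2)\) operations. Derivative-free projection methods, which go back to [16], need much less regularity; see [5, 7] for later developments and [9] for a coordinate variant of the extragradient method. Ou and Xu [13] gave a unified model of projection methods, and showed that its convergence requires only continuity of \(F\) and the following Minty condition.

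**A1.** Some solution \(x^*\) of (1) satisfies \(F(x)^T(x-x^*)\ge0\) for all \(x\in\mathbb R^n\).

Their rates, however, require Lipschitz continuity together with an error bound or strong monotonicity. All their test mappings are tridiagonal, yet on their obstacle problem with \(n=500\) none of the three methods tested reaches residual \(10^{-2}\). It is natural to ask whether A1 and continuity alone allow a fast global rate, at a cost comparable to that of a Newton step.

Two lines of work come close.

- Anagnostides, Farina, Sandholm and Zhang [1] combined an extragradient step with the ellipsoid method to solve Lipschitz variational inequalities under the Minty condition in polynomial time; see also [15]. This approach does not use sparsity. Even with the fast cutting plane methods of [8, 6], the resulting bounds are of order \(n\) evaluations of the whole mapping and \(n^3\) operations, up to logarithms.
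- Dong, Lee and Ye [3] solve linear programs of treewidth \(\tau\), and convex programs built from convex sets of constant dimension, in \(\widetilde O(n\tau^2)\) expected time. For sums of convex functions of few variables, nearly linearly many subgradients suffice [2]. Both results need every local piece to be convex.

Condition A1 is a single inequality for the whole system, and no piece of the system need satisfy anything like it. Moreover, as noted in [3, Section 1.2], direct recursion on separators and ordinary cutting planes both appear to need quadratic time, even for convex problems of constant width.

We answer the question affirmatively, up to a subpolynomial factor and for every width. The following assumptions fix the data.

**A2.** The component \(F_i\) depends only on the variables in a known set \(J_i\ni i\), and can be evaluated separately. Further,
\[
X=\{x\in\mathcal B:\ x_{J_i}\in X_i,\ i=1,\dots,n\},
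\]
where \(\mathcal B\) is a closed box with sides at most \(R\), and the \(X_i\) are closed convex sets onto which we can project. We are given a tree decomposition with at most \(n\) bags of at most \(\tau\le n\) variables, such that every set \(J_i^+=\bigcup_{j\in J_i}J_j\) lies in a bag.

**A3.** The numbers \(0<\varepsilon\le\bar F\) and \(0<\delta\le R\) satisfy
\[
\|F(x')\|_\infty\le\bar F,\qquad \|F(x')-F(x)\|_\infty\le\varepsilon/2
\]
whenever \(x\in\mathcal B\) and \(\|x'-x\|_\infty\le\delta\).

A tree decomposition is a tree of sets of variables, called bags, in which the bags containing any one variable form a subtree. For half-bandwidth \(b\), windows of consecutive indices give \(\tau\le4b+1\). More generally, suppose that \(|J_i|\le s\) and that each \(J_i\) lies in a bag of a decomposition with bags of size at most \(\tau_0\). Replacing each bag by the union of the \(J_j\) over its members gives \(\tau\le s\tau_0\).

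For every \(\varepsilon\), continuity provides \(\bar F\) and \(\delta\) as in A3. They enter our bounds only through
\[
\ell=\ln\frac{7n\bar FR}{\varepsilon\delta}. \tag{2}
\]
For a Hölder continuous mapping, \(\ell\) grows linearly in \(\ln(1/\varepsilon)\). An *operation* means an arithmetic operation, comparison or square root of real numbers.

**Theorem 1.1.** *Suppose that A1–A3 hold. A deterministic algorithm finds \(x\in\mathcal B\) with*
\[
\|F(x)\|_\infty\le\varepsilon,\qquad \operatorname{dist}(x_{J_i},X_i)\le\delta\quad(i=1,\dots,n), \tag{3}
\]
*using \(\tau(n\ell)^{1+o(1)}\) component evaluations and local projections, and \(\tau^2(n\ell)^{1+o(1)}\) operations. If \(X=\mathcal B\), the point is feasible.*

For bounded width and Hölder continuous \(F\), this is a global linear rate at a cost per digit that is almost linear in \(n\). For dense systems, the bounds are within logarithmic factors of those obtained from [6].

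We also prove two lower bounds for deterministic methods. For every \(\tau\ge4\), they need \(\Omega(n\tau\ell)\) component evaluations in the worst case. If they evaluate \(F\) only as a whole, as the model of [13] does, they need \(n^2\) component values even on bidiagonal problems that our method solves in \(n^{1+o(1)}\) operations.

Several ingredients are borrowed: nested dissection [4], space dilation along the difference of two successive cuts as in Shor's \(r\)-algorithm [14], weighted sums of cuts [10], coin betting [12], and the use of a trial point to make a cut strict [16, 1]. What is new is a way to run all blocks of the dissection at once. A block is never solved afresh when a separator moves, and the progress per step does not deteriorate polynomially with the block size.

Section 2 describes a method model, Section 3 proves its convergence, and Section 4 bounds its cost. Section 5 proves Theorem 1.1 and the lower bounds. Section 6 treats obstacle problems, and Section 7 concludes.

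## 2. Description of the method model

The model works with a possibly discontinuous mapping \(G\), which Section 5 constructs from \(F\).

Let \(\mathcal T\) be a rooted tree with \(h\) levels. The level of a node \(v\) is \(j_v\), and the root has level 1. The coordinates are partitioned into blocks \(x_v\), \(v\in\mathcal T\), of size at most \(d\); empty blocks are allowed. Put \(\nu=d|\mathcal T|\), so that \(\nu\ge\max\{n,h\}\). We write \(u\prec v\) if \(u\) is a strict descendant of \(v\), and \(P(v)\) for the set consisting of \(v\) and its ancestors.

**H1.** \(G=\sum_vG^v\), where \(G^v(z)\) depends only on the blocks in \(P(v)\) and is supported on them. Moreover, \(\sum_v\|G^v(z)\|\le\bar G\) for all \(z\).

**H2.** For a given point \(x_0\), some \(x^*\) with \(\|x^*-x_0\|_\infty\le R\) satisfies
\[
\mu(z):=G(z)^T(z-x^*)\ge0\qquad\text{for all }z\in\mathbb R^n.
\]

Given \(\mu_0>0\), the aim is to generate a point with \(\mu(z)<\mu_0\). Define the affine functions of \(x\)
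\[
r_v(z,x)=\sum_{u\preceq v}G^u(z)^T(x-z),\qquad r(z,x)=G(z)^T(x-z).
\]

In Sections 2–4, \(\ell\) is any number with \(\ell\ge\ln(e+\bar GR/\mu_0)\). With a sufficiently large absolute constant \(c_0\), set
\[
\Lambda=c_0h\ln(3\nu\ell),\qquad \Gamma=128\sqrt h\,\Lambda,\qquad \eta=\Gamma^{-h-1},\qquad \lambda_v=\Lambda\Gamma^{j_v},
\]
\[
\alpha=\frac{\eta^2}{128d},\qquad \theta=\frac{\eta^2}{(1025d)^h},\qquad Q=\Big\lceil\frac{\ln(1/\theta)}{\alpha}\Big\rceil,\qquad
w_v=\frac{16h}{\eta^2}+16\sum_{c\text{ child of }v}w_c .
\]

The current point \(z\) is a piecewise constant function of a time \(t\), which measures the weight given to the cuts. Each node divides the time axis into *intervals*, grouped into *rounds* of one or two intervals. Each node keeps an affine map \(\zeta_v(x)\) with as many components as \(x_v\). Put \(A_v=\partial\zeta_v/\partial x_v\).

The method also creates affine functions \(\xi_i(x)\), called *rows*. Only their labels are stored. Each row has a *home* node, and is held by that node and all its ancestors until they discard it. For each row \(i\) that it holds, a node \(v\) keeps:

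- a vector \(K_{vi}\) of the size of \(x_v\), initially zero unless \(v\) is the home of \(i\);
- a *wealth* \(W_{vi}\), initially 1;
- a *ledger* \(S_{vi}\), initially zero. This is a vector with one entry for each interval of each strict ancestor of \(v\), and one further entry indexed by \(\infty\).

Let \(o_v\) be the 0–1 vector marking \(\infty\) and the current intervals of the strict ancestors of \(v\). Thus \(\|o_v\|^2\le h\). After \(v\) discards row \(i\), we regard \(K_{vi}\) as zero and \(W_{vi},S_{vi}\) as frozen.

**Elimination Model (EM)**

**Step 0.** Set \(t=0\) and \(\zeta_v(x)=\eta(x-x_0)_v/R\). For each coordinate \(k\), create the *initial row* \((x-x_0)_k/R\). Its home \(v\) is the owner of that coordinate, and \(K_{vi}\) is \(\eta\) times the corresponding unit vector. Every node starts its first round.

**Step 1.** For each node \(v\) that is starting an interval, from top to bottom, put
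\[
\beta_{vi}=W_{vi}\frac{\lambda_v^2\,o_v^TS_{vi}}{\sqrt{1+\lambda_v^2\|S_{vi}\|^2}},\qquad
y_v=-\sum_i\beta_{vi}K_{vi}-\frac{w_v}{4}p', \tag{4}
\]
and determine \(z_v\) from \(\zeta_v(z)=y_v\). In the first interval of a round, \(p'=0\). In the second, \(p'\) is the final value of \(p_v\) (see Step 3) in the first.

**Step 2.** Evaluate \(G^v(z)\) at these nodes. For them and their ancestors, from bottom to top, compute
\[
\rho_v(x)=G^v(z)^T(x-z)+\sum_{c\text{ child of }v}\big(\rho_c(x)-g_c^T\zeta_c(x)\big),\qquad
g_v=A_v^{-T}\nabla_{x_v}\rho_v. \tag{5}
\]

**Step 3.** Let \(p_v\) be the integral of \(g_v\) over the current interval of \(v\). Increase \(t\) until \(\|p_{v_*}\|=\eta\) for some node \(v_*\), choosing one node in case of a tie. Stop if this never happens. The intervals of all \(v\preceq v_*\) now end. For these nodes and their rows, set
\[
s=K_{vi}^Tp_v,\qquad W_{vi}:=W_{vi}+\beta_{vi}s,\qquad S_{vi}:=S_{vi}+s\,o_v. \tag{6}
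\]

**Step 4.** The rounds of all \(v\prec v_*\) end and are called *interrupted*. If \(v_*\) has finished a second interval, its round ends and is called *complete*. Do the following at each node \(v\) whose round ends.

(a) Let \(I_1,I_2\) be the intervals of the round, and \(p_1,p_2\) the integrals of \(g_v\) over them. Put \(p_2=0\) if there was only one interval. For an interrupted round, set \(q=0\), \(\Delta=0\) and \(\chi_i=0\). For a complete round, put
\[
\kappa_a=\frac{\min\{|I_1|,|I_2|\}}{|I_a|},\qquad Df=\kappa_1\int_{I_1}f\,dt-\kappa_2\int_{I_2}f\,dt,
\]
\[
q=Dg_v,\qquad \Delta=D\rho_v,\qquad \chi_i=\sum_{u\prec v}\big(\kappa_1S_{ui}[I_1]-\kappa_2S_{ui}[I_2]\big).
\]
Here \(S_{ui}=0\) if \(u\) has never held row \(i\).

(b) With \(C=\alpha I+(p_1p_1^T+p_2p_2^T)/128\) and \(E=I-C-qq^T\), set
\[
\zeta_v:=E\zeta_v+2q\Delta,\qquad K_{vi}:=EK_{vi}-2\chi_iq. \tag{7}
\]

(c) Discard each row for which this is the \((h+1-j_v)Q\)-th end of a round of \(v\) since the row was created. If the round is complete, create the row \(\xi_i=Dr_v\), with home \(v\) and \(K_{vi}=2q\).

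**Step 5.** All \(v\preceq v_*\) start a new interval. Go to Step 1.

**Remark 2.1.** Step 2 applies block Gaussian elimination to the current cut, and \(g_v\) is the share left to block \(v\). The last term in (4) moves the second point of a round against \(p_1\). If \(p_2\) is close to \(p_1\), this makes the second cut deeper. Otherwise \(q\) is large and \(\det A_v\) grows. The stakes \(\beta_{vi}\) serve to keep the ledgers small.

**Lemma 2.1.** *Under H1, Algorithm EM is well defined. The functions \(\zeta_v\) and \(\rho_v\) depend only on the blocks in \(P(v)\). Step 4 multiplies \(A_v\) on the left by \(I-C+qq^T\), and \(0\preceq E\preceq(1-\alpha)I\). After Step 2,*
\[
\rho_v(x)=r_v(z,x)-\sum_{u\prec v}g_u^T\zeta_u(x),\qquad
r(z,x)=\sum_vg_v^T(\zeta_v(x)-y_v). \tag{8}
\]
*If Step 3 stops, then \(\mu(z)=0\).*

**Proof.** By the choice of \(g_c\), the function \(\rho_c-g_c^T\zeta_c\) does not depend on \(x_c\). The assertion about dependence follows by induction from (5) and (7).

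Both intervals of a complete round have positive length, and \(A_v\) is constant during the round. Hence \(\nabla_{x_v}\Delta=A_v^Tq\), which gives the factor \(E+2qq^T=I-C+qq^T\). Since \(\|p_a\|\le\eta\) and \(\|q\|\le2\eta\), this factor is positive definite and the bounds on \(E\) hold.

Changes inside a subtree do not affect \(\zeta_v(z)\) or \(G^v(z)\) for nodes outside it. Therefore \(\zeta_v(z)=y_v\) and (5) hold at all nodes. Unrolling (5) gives the first identity in (8). At the root it shows that \(r(z,\cdot)-\sum_vg_v^T\zeta_v\) is constant, and \(r(z,z)=0\) determines the constant. Finally, Step 3 stops only if all \(g_v\) vanish. \(\square\)

## 3. Global convergence analysis

Assume H1 and H2. Fix a moment of the run, with time \(t\). For the analysis, all intervals and rounds in progress are regarded as interrupted at this moment, and (6) and Step 4 are applied to them. With this convention the ledgers vary continuously along the run. Let \(m_v\) be the number of rounds of \(v\), and put \(M=\sum_vm_v\).

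The first lemma is the only one that uses the inequality in H2.

**Lemma 3.1.** *The non-initial rows satisfy \(\sum_i|\xi_i(x^*)|\le h\int_0^t\mu(z)\,dt\).*

**Proof.** Let \(\bar r_v(z)\) be the supremum of \(r_v(z',x^*)\) over all \(z'\) that agree with \(z\) outside the subtree of \(v\). By H1, the subtrees rooted at one level can be changed independently, and such a change affects only the corresponding terms \(r_v\). Since \(r(z',x^*)\le0\) for every \(z'\), the suprema are finite and
\[
\sum_{v:\,j_v=j}\big(\bar r_v(z)-r_v(z,x^*)\big)\le\mu(z),\qquad j=1,\dots,h.
\]
During a round of \(v\), its strict ancestors do not move, so \(\bar r_v(z)\) is constant. The operation \(D\) annihilates constants, and \(\kappa_a\le1\). Thus
\[
|(Dr_v)(x^*)|\le\int_{I_1\cup I_2}\big(\bar r_v(z)-r_v(z,x^*)\big)\,dt .
\]
Summing over the complete rounds proves the lemma. \(\square\)

**Lemma 3.2.** *We have*
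\[
\sum_v w_v\Big(\ln\frac{\det A_v(t)}{\det A_v(0)}+\frac14\sum_{\text{rounds of }v}p_1^Tp_2\Big)\ \ge\ 2hM-\frac{\eta^2}{2}w_{\rm root}.
\]

**Proof.** Since \(\operatorname{tr}C\le3\eta^2/128\),
\[
\ln\det(I-C+qq^T)\ge\ln\det(I-C)+\ln(1+\|q\|^2)\ge\frac{\|q\|^2}{2}-\frac{\eta^2}{16}.
\]
In a complete round, \(\|p_1\|=\|p_2\|=\eta\) and one of the \(\kappa_a\) equals 1. Let \(c\) be the cosine of the angle between \(p_1\) and \(p_2\), and write \(c_+=\max\{c,0\}\). Then \(\|q\|^2\ge\eta^2(1-c_+^2)\). Also,
\[
\tfrac12(1-c_+^2)+\tfrac14c\ge\tfrac14\qquad(-1\le c\le1).
\]
Hence a complete round contributes at least \(\frac3{16}w_v\eta^2\), while an interrupted round contributes at least \((\frac3{16}-\frac12)w_v\eta^2\).

The root has one interrupted round. Every other node has one for each interval of its parent. The interrupted rounds therefore have total weight at most
\[
w_{\rm root}+\sum_v2m_v\sum_{c\text{ child of }v}w_c\le w_{\rm root}+\frac18\sum_vw_vm_v.
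\]
The total contribution is at least \(\frac18\eta^2\sum_vw_vm_v-\frac12\eta^2w_{\rm root}\). It remains to use \(w_v\ge16h/\eta^2\). \(\square\)

The next two lemmas assume that, at the chosen moment,
\[
\|S_{vi}\|\le\Gamma^{-j_v}\qquad\text{for all }v,i. \tag{9}
\]
This will be verified in Theorem 3.5.

**Lemma 3.3.** *If (9) holds, then \(\|K_{vi}\|\le1/2\) throughout the run so far, and*
\[
W_{vi}\ge\exp(\lambda_v\|S_{vi}\|-2).
\]

**Proof.** Fix \(v,i\), omit these indices, and put \(j=j_v\). For one round, let \(U\) be the matrix obtained by appending the row \(q^T\) to \(C^{1/2}\), and let \(f=(0,\dots,0,-2\chi)^T\). Then \(\|U\|\le1\), and (7) reads \(K^+=K-U^T(UK-f)\). Consequently,
\[
\begin{aligned}
\|K^+\|^2&\le\|K\|^2-2(UK)^T(UK-f)+\|UK-f\|^2\\
&=\|K\|^2-\|UK\|^2+4\chi^2\\
&\le\|K\|^2-\frac{s_1^2+s_2^2}{128}+4\chi^2,
\end{aligned}\tag{10}
\]
where \(s_1,s_2\) are the values in (6) for this round.

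If \(v\) is the home of the row, then \(\chi=0\) always, and initially \(\|K\|\le4\eta\le4\Gamma^{-j-1}\). Otherwise \(K\) starts at zero. Different rounds of \(v\) use different ledger entries, and at most one node on each level ever holds the row. Hence (9) gives
\[
\Big(\sum_{\text{rounds}}\chi^2\Big)^{1/2}\le\sqrt2\sum_{u\prec v}\|S_{ui}\|\le2\sqrt2\,\Gamma^{-j-1}.
\]
In both cases, summing (10) yields
\[
\|K\|^2\le32\,\Gamma^{-2j-2}\le\tfrac14,\qquad \sum s^2\le4096\,\Gamma^{-2j-2}.
\]

The increments \(\iota=\lambda s\,o\) of \(\lambda S\) therefore satisfy
\[
\sum\|\iota\|^2\le4096\,h\Lambda^2/\Gamma^2=\tfrac14.
\]
Let \(\psi(Y)=\sqrt{1+\|Y\|^2}\). Its gradient is 1-Lipschitz and has norm at most 1. By (4) and (6), each interval multiplies \(W\) by \(1+a\), where \(a=\nabla\psi(\lambda S)^T\iota\) and \(|a|\le\|\iota\|\le1/2\). Thus
\[
\ln(1+a)\ge a-a^2\ge\psi(\lambda S+\iota)-\psi(\lambda S)-\tfrac32\|\iota\|^2 .
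\]
Summation gives \(\ln W\ge\psi(\lambda S)-11/8\). \(\square\)

**Lemma 3.4.** *If (9) holds, then \(\|A_v\|\le n/R+ht\bar G\). Moreover, there are numbers \(\sigma_i\) with \(|\sigma_i|\le1/(2h)\) such that, for all \(x\),*
\[
\int_0^tr(z,x)\,dt=\sum_i\sigma_i\xi_i(x)+\sum_{v,i}(W_{vi}-1)+\frac14\sum_vw_v\sum_{\text{rounds of }v}p_1^Tp_2 . \tag{11}
\]

**Proof.** We first account for the discarded vectors. Define \(\widehat K_{vi}\), initially zero, by the recursion (7). In this recursion, \(\widehat\chi_i\) is formed from the numbers \(\widehat s=\widehat K_{ui}^Tp_u\) just as \(\chi_i\) is formed from the numbers \(s\). When \(v\) discards row \(i\), add the discarded \(K_{vi}\) to \(\widehat K_{vi}\).

Every end of a round of \(v\) ends a round of each descendant. So, by the \((h-j_v)Q\)-th such end after the creation of row \(i\), no strict descendant holds that row. In all later rounds \(\chi_i=0\). The next \(Q\) updates contract \(K_{vi}\), and the vector discarded has norm at most \((1-\alpha)^Q\le\theta\).

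We claim that
\[
\zeta_v=\sum_i(K_{vi}+\widehat K_{vi})\,\xi_i. \tag{12}
\]
This holds initially. Each interval of \(v\) is a union of intervals of any descendant \(u\), and \(\zeta_u\) is fixed on each of those. By (8) and induction, a complete round therefore has
\[
\Delta=Dr_v-\sum_i(\chi_i+\widehat\chi_i)\xi_i .
\]
Thus Step 4 preserves (12).

Now fix \(i\), and let \(a_v\) be the sum of \(|\widehat s|\) over the intervals of \(v\). The vectors added to \(\widehat K_{vi}\) have total norm at most \(\theta+4\eta\sum_{u\prec v}a_u\), and each is contracted by \(1-\alpha\) in every later round. Hence
\[
a_v\le\frac{2\eta}{\alpha}\Big(\theta+4\eta\sum_{u\prec v}a_u\Big)=1024d\Big(\frac{\theta}{4\eta}+\sum_{u\prec v}a_u\Big).
\]
Only the nodes on the path from the home of \(i\) to the root are involved. Induction along this path gives
\[
\frac{\theta}{4\eta}+\sum_va_v\le(1025d)^h\frac{\theta}{4\eta}=\frac\eta4 .
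\]
In particular, \(\|\widehat K_{vi}\|\le\eta^2\), so the coefficients in (12) have norm at most 1. By H1, \(\sum_i\|\nabla\xi_i\|\le n/R+ht\bar G\). This proves the bound on \(A_v\).

Finally, integrate the second identity in (8), and use (12), (4) and (6). We obtain (11), with \(\sigma_i\) equal to the sum of all the numbers \(s+\widehat s\) belonging to row \(i\). Therefore
\[
|\sigma_i|\le\sum_v|S_{vi}[\infty]|+\frac\eta4\le\frac2\Gamma+\frac\eta4\le\frac1{2h}.\qquad\square
\]

**Theorem 3.5.** *Suppose that H1 and H2 hold. Then Algorithm EM generates a point with \(\mu(z)<\mu_0\) after starting at most \(\Lambda^{O(h)}\nu\ell\) rounds, counted over all nodes.*

**Proof.** Put \(Z=d\sum_vw_v\). The definition of the weights gives
\[
16h\eta^{-2}\nu\le Z\le16^{h+1}h\eta^{-2}\nu .
\]
Let \(\bar M=Z(\ell+3\ln Z)\), so that \(\bar M\le\Lambda^{O(h)}\nu\ell\). Since \(h\le\nu\), we have \(\ln\Gamma=O(\ln c_0+\ln(3\nu\ell))\). Hence
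\[
\ln\bar M=O\big((1+\ln c_0)\,h\ln(3\nu\ell)\big),
\]
with a constant independent of \(c_0\). Fix \(c_0\) so large that \(e^{\Lambda-2}>\bar M\).

Consider a moment before which all points have \(\mu(z)\ge\mu_0\), and at which (9) holds. Evaluate (11) at \(x^*\). Its left side is \(-\int\mu\,dt\). By Lemma 3.1, and since the initial rows have absolute value at most 1 at \(x^*\),
\[
\sum_i\sigma_i\xi_i(x^*)\ge-n-\frac12\int\mu\,dt.
\]
There are at most \(h(n+M)\) pairs \((v,i)\), and \(A_v(0)=(\eta/R)I\). Lemmas 3.2 and 3.4 now give
\[
\frac{\mu_0t}{2}+\sum_{v,i}W_{vi}+hM\le n+hn+\frac{\eta^2}{2}w_{\rm root}+Z\ln\frac{n+ht\bar GR}{\eta}.
\]
The right side is at most \(Z\big(1+\ell+\ln Z+\ln(1+\mu_0t)\big)\). By concavity of the logarithm,
\[
Z\ln(1+\mu_0t)\le Z\ln(2Z)-Z+\frac{1+\mu_0t}{2}.
\]
The terms in \(t\) cancel, and we obtain
\[
\sum_{v,i}W_{vi}+hM\le\bar M. \tag{13}
\]

The ledgers start at zero and vary continuously. Suppose that equality is reached in (9) while all earlier points have \(\mu(z)\ge\mu_0\). At the first such moment, Lemma 3.3 shows that all wealths are positive and that one is at least \(e^{\Lambda-2}>\bar M\). This contradicts (13).

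Thus (9), and with it \(M\le\bar M\), holds until a point with \(\mu(z)<\mu_0\) is generated. Every pass through Step 3 either ends an interval or stops with \(\mu(z)=0\), so such a point must be generated. \(\square\)

## 4. Analysis of computational cost

**Theorem 4.1.** *Under H1 and H2, the run in Theorem 3.5 uses \(\Lambda^{O(h)}\nu\ell\) evaluations of terms \(G^v\), \(\Lambda^{O(h)}\nu d^2\ell\) further operations, and storage for \(\Lambda^{O(h)}\nu d\ell\) numbers.*

**Proof.** There are at most \(2M\) intervals, and each requires one evaluation.

The map \(\zeta_v\) has \(O(hd^2)\) coefficients, and \(\rho_v\) has \(O(hd)\). The matrices \(E\) and \(I-C+qq^T\) are multiples of the identity plus matrices of rank at most three. Updating \(\zeta_v\), \(A_v^{-1}\), \(z_v\) and \(g_v\) therefore takes \(O(hd^2)\) operations per node.

At a strict ancestor of \(v_*\), only one term of the sum in (5) changes, and we replace that term. The integrals of \(g_v\) and \(\rho_v\) are linear in \(t\) between changes at \(v\), so they are brought up to date only at those changes. The next time at which \(\|p_v\|=\eta\) solves a quadratic equation, and these times are kept in a heap. Apart from the rows, the total cost is thus \(O(M(h^2d^2+h\ln(3\nu)))\).

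For a ledger, it suffices to store its squared norm and the entries marked by \(o_v\). Each number \(s\) in (6) is also added to a running sum at each strict ancestor, from which that ancestor later obtains \(\chi_i\). A held row therefore costs \(O(d+h)\) operations per interval.

There are at most \(n+M\) rows. Each is held by at most \(h\) nodes, for at most \(hQ\) rounds at each. Since \(Q\le\Lambda^{O(h)}d\), their total cost is
\[
O\big((n+M)h^2Q(d+h)\big)\le\Lambda^{O(h)}\nu d^2\ell .
\]
The storage is \(O(h\nu d+(n+M)h(d+h))\). \(\square\)

## 5. An algorithm for constrained equations

### 5.1. Algorithm

We return to (1) under A1–A3, with \(\ell\) given by (2). The first task is to construct a shallow tree.

**Lemma 5.1.** *Let \(h\ge1\) and \(k=\lceil2(n/\tau)^{1/h}\rceil\). In \(O(hn\tau)\) operations one can construct a tree of blocks with at most \(h\) levels, \(d=k\tau\) and \(\nu\le2\cdot3^hn\), such that the variables of each bag lie on one path from the root.*

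**Proof.** Root the decomposition, and assign each variable to the highest bag containing it. Each node of the new tree receives a set \(V\) of variables and a forest of bags containing all their occurrences. The root receives everything. On level \(h\), the block is all of \(V\).

On an earlier level, scan the forest from the bottom. Whenever more than \(|V|/k\) unmarked variables of \(V\) are assigned to the subtree of the current bag, select that bag and mark those variables. Fewer than \(k\) bags are selected. The members of \(V\) in the selected bags form the block.

Delete the selected bags. Each remaining variable of \(V\) occurs in just one component of the forest, and each component contains at most \(|V|/k\) of them. Pack the components that contain such variables greedily, closing a group when it has at least \(|V|/k\) variables. This gives at most \(k\) groups of at most \(2|V|/k\) variables. Pass them to the children.

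On level \(h\) we have \(|V|\le n(2/k)^{h-1}\le k\tau\). There are at most \(2k^{h-1}\) nodes, so \(\nu\le2k^h\tau\le2\cdot3^hn\). Two variables in a common bag are never passed to different children, which gives the path property. The forests on one level are disjoint, which gives the cost. \(\square\)

Next we construct \(G\). For \(z\in\mathbb R^n\), let \(\bar z\) be its projection onto \(\mathcal B\). Define a trial point by
\[
\hat z_j=\begin{cases}\bar z_j-\delta\operatorname{sgn}F_j(\bar z),&|F_j(\bar z)|>\varepsilon,\\ \bar z_j,&\text{otherwise.}\end{cases} \tag{14}
\]
If \(\operatorname{dist}(\bar z_{J_i},X_i)>\delta\), let \(c_i\) be the vector of length \(\varepsilon\), supported on \(J_i\), that points from the projection of \(\bar z_{J_i}\) onto \(X_i\) towards \(\bar z_{J_i}\). Otherwise let \(c_i=0\). With \(e_i\) the \(i\)-th unit vector, put
\[
\widetilde T^i(z)=F_i(\hat z)e_i+c_i .
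\]
Obtain \(T^i(z)\) by setting to zero each coordinate \(j\) for which \(\widetilde T^i_j(z)(z_j-\bar z_j)<0\).

The term \(T^i\) depends only on \(J_i^+\) and is supported there. Attach it to the lowest node whose block meets \(J_i^+\), and let \(G^v\) be the sum of the terms attached to \(v\).

**Algorithm 5.1**

**Step 0.** Construct the tree of Lemma 5.1, and choose \(x_0\in\mathcal B\).

**Step 1.** Run Algorithm EM on \(G\), with \(\mu_0=\varepsilon\delta/2\).

**Step 2.** As soon as the current point \(\bar z\) satisfies (3), return it.

### 5.2. Convergence property

**Lemma 5.2.** *The mapping \(G\) satisfies H1 and H2 with \(\bar G=2n\bar F\). If \(\bar z\) violates (3), then \(\mu(z)\ge\varepsilon\delta/2\).*

**Proof.** H1 follows from Lemma 5.1 and A3. For every coordinate,
\[
T^i_j(z)(z_j-x^*_j)\ge\widetilde T^i_j(z)(\bar z_j-x^*_j).
\]
This is immediate if the coordinate was retained. If it was set to zero, the right side is nonpositive, because \((z_j-\bar z_j)(\bar z_j-x^*_j)\ge0\). Summing gives
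\[
\mu(z)\ge F(\hat z)^T(\hat z-x^*)+F(\hat z)^T(\bar z-\hat z)+\sum_ic_i^T(\bar z-x^*). \tag{15}
\]
The first term is nonnegative by A1. By A3, each \(j\) with \(|F_j(\bar z)|>\varepsilon\) contributes at least \(\varepsilon\delta/2\) to the second, and the other \(j\) contribute zero. Since \(x^*_{J_i}\in X_i\), each nonzero \(c_i\) contributes at least \(\varepsilon\delta\) to the third. \(\square\)

**Theorem 5.3.** *Suppose that A1–A3 hold, and let \(h\) be an integer with \(1\le h\le\log_2(2n)\). Algorithm 5.1 returns a point of \(\mathcal B\) satisfying (3) after at most*
\[
(\ln(3n\ell))^{O(h)}\,(n/\tau)^{1/h}\,n\tau\ell
\]
*component evaluations and local projections, and at most*
\[
(\ln(3n\ell))^{O(h)}\,(n/\tau)^{2/h}\,n\tau^2\ell
\]
*operations. The first expression also bounds the storage.*

**Proof.** The number (2) is at least \(\ln(e+\bar GR/\mu_0)\). By Lemma 5.2, the algorithm stops no later than the point supplied by Theorem 3.5.

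Store each value \(F_j(\bar z)\), and recompute it only when the lowest node meeting \(J_j\) starts an interval. After these values are updated, recompute the terms \(T^i\) attached to the nodes starting an interval. The index of a value or term associated with \(v\) belongs to a block in \(P(v)\). So each interval requires at most \(2hd\) component evaluations, \(hd\) projections and \(O(hd^2)\) operations. A counter of the violated conditions in (3) is updated at the same time.

Now apply Theorem 4.1 with \(d\le3(n/\tau)^{1/h}\tau\), \(\nu\le2\cdot3^hn\) and \(\Lambda=O(\ln^2(3n\ell))\). \(\square\)

Taking \(h=\lceil\sqrt{\log_2(2n)}\rceil\) proves Theorem 1.1. For dense systems, \(\tau=n\) and \(h=1\) leave only logarithmic factors.

**Remark 5.1.** When \(X=\mathcal B\), the numbers \(\delta\) and \(\bar F\) need not be known. Try \(\delta=Re^{-s}\) and \(\bar F=\varepsilon e^s\), starting from \(s=\ln(7n)\) and doubling \(s\) whenever a run exceeds its bound. The residual is tested directly, so any returned point is correct. A3 holds once \(s\ge\ell\), so the total cost has the same order.

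### 5.3. Lower bounds

Both arguments use a resisting oracle in the sense of [11]. The first shows that the dependence of the evaluation count on \(n\), \(\tau\) and \(\ell\) cannot be improved by more than the factor \((n\ell)^{o(1)}\).

**Theorem 5.4.** *Let \(4\le\tau\le n\), let \(L\ge\log_2n\) be an integer, and let \(X=[0,1]^n\). Consider the block diagonal mappings with blocks of size at most \(\tau\) that satisfy A1 and have bound and Lipschitz constant \(2^{O(L)}\). A deterministic algorithm that finds \(x\in X\) with \(\|F(x)\|_\infty\le1/2\) for all of them needs \(\Omega(n\tau L)\) component evaluations in the worst case.*

These mappings have half-bandwidth less than \(\tau\), and satisfy A3 with \(\ell=O(L)\).

**Proof.** Put \(m=4\lfloor\tau/4\rfloor\) and \(\gamma=4^{-L}/3\). We first treat one block of size \(m\).

Each coordinate has an interval, initially \([0,1]\). Cut number \(a\) selects a coordinate \(k_a\) used fewer than \(L\) times, and a sign \(\sigma_a\). It defines \(l_a(z)=\sigma_a(z_{k_a}-c_a)\), where \(c_a\) is the midpoint of that coordinate's interval. The interval is then replaced by its outer quarter on the side \(l_a<0\). Any \(x^*\) in the product of the final intervals has \(l_a(x^*)\le-3\gamma\) for all \(a\).

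Given the final, nonempty list of cuts, put
\[
f_a(z)=\min\Big\{1,\ (l_a(z)+2\gamma)_+,\ \min_{a'<a}(-l_{a'}(z))_+\Big\},\qquad
f_0(z)=\min\Big\{1,\ \big(1+\max_al_a(z)/\gamma\big)_+\Big\},
\]
\[
F(z)=\big(1-\operatorname{dist}_\infty(z,[0,1]^m)\big)_+\Big(f_0(z)\mathbf 1+\frac{2m}{\gamma^2}\sum_{a\ge1}f_a(z)\sigma_ae_{k_a}\Big),
\]
where \(\mathbf 1\) is the vector of ones. The bound and the Lipschitz constant of \(F\) are \(2^{O(L)}\), and \(F(x^*)=0\).

For each \(a\ge1\),
\[
f_a(z)\sigma_a(z-x^*)_{k_a}=f_a(z)\big(l_a(z)-l_a(x^*)\big)\ge\gamma f_a(z).
\]
If \(f_0(z)>0\), the first \(a\) with \(l_a(z)>-\gamma\) has \(f_a(z)\ge\gamma\). The second factor of \(F(z)\) then has inner product at least \(2m-\|z-x^*\|_1\) with \(z-x^*\). Since \(\|z-x^*\|_1\le2m\) on the support of the first factor, A1 follows. For \(z\in[0,1]^m\) we have \(\|z-x^*\|_1\le m\), and so
\[
f_0(z)>0\quad\Longrightarrow\quad\|F(z)\|_\infty\ge1. \tag{16}
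\]

The oracle answers a query for \(F_i(z)\) by the formula above, using the cuts made so far and \(f_0(z)=1\). Call the query *pending* as long as all cuts satisfy \(l_a(z)<0\). Whenever \(m/2\) queries are pending, the oracle makes a cut. Its coordinate differs from the component index of every pending query. Its sign is chosen so that at least half of them cease to be pending.

When the block has received \(m^2L/16\) queries, the oracle makes further cuts of this kind until nothing is pending. The mapping is then fixed. If the algorithm stops earlier, its output is counted as one more query and the same is done.

In total there are at most \(mL/4+\log_2m\le mL/2\) cuts. Before each cut, fewer than \(m/2\) coordinates are therefore exhausted, and a suitable coordinate exists.

All answers agree with the final mapping. Indeed, cuts made while a query is pending do not affect its component. Once some \(l_a(z)\ge0\), all later functions \(f_{a'}\) vanish at \(z\), and \(f_0(z)=1\). If the algorithm stopped early, (16) shows that its output fails.

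Finally, use \(\lfloor n/m\rfloor\) independent blocks, and set the remaining components to zero. A correct algorithm must spend \(m^2L/16\) queries on every block. \(\square\)

The second bound explains why the method evaluates components separately.

**Theorem 5.5.** *Let \(X=[0,1]^n\) and \(\varepsilon=1/(5n)\). Consider the bidiagonal mappings that satisfy A1 and have Lipschitz constant \(O(n)\) on \([-1,2]^n\). A deterministic algorithm that evaluates \(F\) only as a whole needs \(n\) evaluations in the worst case to reach \(\|F(x)\|_\infty\le\varepsilon\).*

**Proof.** Let \(\phi(s)=\min\{1,(2-|s|/\varepsilon)_+\}\). For \(a\in X\), put
\[
F_1(x)=x_1-a_1,\qquad F_i(x)=(x_i-a_i)\,\phi(x_{i-1}-a_{i-1})\quad(i\ge2).
\]
A1 holds with \(x^*=a\). By induction on \(i\), the inequality \(\|F(x)\|_\infty\le\varepsilon\) implies \(\|x-a\|_\infty\le\varepsilon\).

On receiving query \(k\), choose \(a_k\in[0,1]\) at distance at least \(2\varepsilon\) from the \(k\)-th coordinates of the first \(k\) queries. This is possible because \(4n\varepsilon<1\). The first \(k\) components of the answer are now determined, and the later choices make all other components zero.

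If the algorithm stops after fewer than \(n\) queries, use its output \(x\) as every remaining query. Then \(|x_n-a_n|\ge2\varepsilon\), so the output fails. \(\square\)

On these problems \(\ell=O(\ln(2n))\), and Algorithm 5.1 needs only \(n^{1+o(1)}\) operations. No deterministic choice of search direction or line search based on whole values of \(F\) can match this.

## 6. Application in obstacle problems

After discretization, an obstacle problem asks for \(y\) such that
\[
y\ge0,\qquad H(y)\ge0,\qquad y^TH(y)=0. \tag{17}
\]
As in [13], this can be written as \(F(y):=\min\{y,H(y)\}=0\). The string considered there has an affine tridiagonal \(H\). Nonlinear material laws and convection lead to mappings that need not be Lipschitz continuous or gradients. The next result places the assumptions on \(H\), so the minimum mapping need not satisfy A1.

**Theorem 6.1.** *Let \(H\) have half-bandwidth \(b\ge1\), with components that can be evaluated separately. Let it satisfy A3 on \(\mathcal B=[0,R]^n\) with \(\delta\le\varepsilon\). Suppose that some \(y^*\in\mathcal B\) satisfies*
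\[
H(y)^T(y-y^*)\ge0\qquad\text{for all }y\ge0. \tag{18}
\]
*Then a point \(y\ge0\) with \(\|\min\{y,H(y)\}\|_\infty\le\varepsilon\) can be found with \(b\,(n\ell)^{1+o(1)}\) component evaluations of \(H\) and \(b^2(n\ell)^{1+o(1)}\) operations.*

**Proof.** Define \(\hat z\) by (14) with \(F(y)=\min\{y,H(y)\}\), but take \(\widetilde T^i(z)=H_i(\hat z)e_i\).

If \(F_j(\bar z)>\varepsilon\), then both \(\bar z_j\) and \(H_j(\bar z)\) exceed \(\varepsilon\). If \(F_j(\bar z)<-\varepsilon\), then \(H_j(\bar z)<-\varepsilon\). Hence \(\hat z\ge0\), and each such \(j\) satisfies \(H_j(\hat z)(\bar z_j-\hat z_j)\ge\varepsilon\delta/2\).

Inequality (15) holds with \(H\) and \(y^*\) in place of \(F\) and \(x^*\), and its first term is nonnegative by (18). This gives the conclusion of Lemma 5.2, and the proof of Theorem 5.3 applies. \(\square\)

Condition (18) holds whenever \(H\) is monotone or pseudomonotone and \(y^*\) solves (17). Under the assumptions of the theorem, a nonlinear string costs \((n\ell)^{1+o(1)}\) operations. A membrane on a square grid with a fixed stencil has \(b=O(\sqrt n)\), and costs \(n(n\ell)^{1+o(1)}\) operations. Neither bound involves a condition number.

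## 7. Concluding remarks

Continuity and the Minty condition, under which projection methods are known to converge, also suffice for a strong complexity bound. A banded system on a box can be solved at the cost of \(\ell\,(n\ell)^{o(1)}\) band eliminations, from any starting point and without derivatives. For half-bandwidth at least three, the number of component evaluations is almost optimal among deterministic methods.

The result is asymptotic and assumes exact real arithmetic. The constants are large, and we make no claim about rounding errors or practical speed. Two questions remain open: whether the factor \((n\ell)^{o(1)}\) can be made polylogarithmic, and whether the operation count on planar meshes can be reduced from that of band elimination to that of nested dissection.
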